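# TOLLGATE: THE LABEL COST OF AUDITING A GAIN UNDER A RISK BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A procedure can keep a classifier within a risk budget without verifying the correction it deploys. Select-then-audit methods do verify it, and this paper determines what verification costs. Consider any procedure that uses $n$ binary labels and a known input distribution, respects a deterioration budget $\beta$ with high confidence, and achieves a gain $\gamma\ge\max\{100\beta,n^{-3}\}$. Keeping a constant fraction of that gain behind an independent audit requires, in the worst case,

$$\widetilde\Theta\Big(n+\min\big\{n^{3/4}\gamma^{-1/2},\ n^{9/10}\gamma^{-2/5},\ n^2\big\}+n^{3/4}\beta^{1/2}\gamma^{-1}\Big)$$

labels. The upper bound comes from TollGate, a black-box selector that runs the procedure on deliberately corrupted labels and accumulates its corrections. The lower bound holds for every selector and every valid audit. Auditing is therefore nearly free above gain $n^{-1/2}$ and costs $n^{5/4}$ labels at gain $1/n$. When positive budgets are allowed, no function of $n$ alone bounds the cost. With group budgets, the audit requirement can block an overall gain of fifty percentage points.

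## 1 INTRODUCTION

Safe adaptation involves two different requirements. *Safety* belongs to a procedure: under every data law, its output rarely exceeds the risk budget. *Auditability* belongs to an output: once the correction is fixed, fresh labels can confirm that it meets the budget. TailSafe (Anonymous, 2026), like the Seldonian methods before it (Thomas et al., 2019), promises the first and delivers it through the second. Its execution theorem gives sufficient evidence for one selected action, which leaves a question about the whole architecture: *how much more evidence does an audited procedure need than the best procedure with the same guarantee?*

It is tempting to answer that splitting a sample costs a constant factor. Up to logarithms, this is correct for gains above $n^{-1/2}$, which a holdout of size $n$ measures directly. With ten thousand labels, however, that threshold is one percentage point, the scale of many overall gains that TailSafe reports. Change-adaptive audits are designed to reach below it.

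Below the threshold, the two requirements separate. Let $\theta(x)\in[-1,1]$ be the benefit of reversing the baseline's prediction at $x$, and let all inputs be equally likely. A rule that reverses the predictions it has seen fail earns a gain proportional to the average of $\theta+\theta^2$. The average of $\theta$ is easy to estimate, and the average of $\theta^2$ cannot be negative. The rule can thus be made safe without measuring the term that makes it useful. An audit must observe that term on the few inputs that were changed. **The cost of an audit is governed by the gain and the budget, and it can be polynomially larger than the cost of safety.**

TollGate shows that this loss has a precise limit. It charges a toll for every changed prediction by corrupting a small fraction of labels in favor of the baseline. If the safe procedure keeps acting, its own guarantee shows that its corrections are worth the toll. If it stops, it has detected the corruption, and that reaction locates errors of the baseline. Either outcome yields a correction that a paired audit accepts.

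The contributions determine the cost from both sides:

- ❶ **A simulation that retains the gain.** Every high-confidence safe procedure can be converted into selection followed by one paired audit, with a label count that adapts to the gain and the budget.
- ❷ **Matching lower bounds.** A memorization rule and a group-testing design show that every term in this count is necessary, whatever test the audit uses.
- ❸ **Consequences for classes and groups.** For gains of at least $n^{-3/2}$, the law holds for any fixed number of classes. With group budgets, a polynomial separation occurs at constant overall gain.

## 2 RELATED WORK

**Selection and safety testing.** High-confidence policy improvement, Seldonian learning, and Learn then Test calibrate candidates on independent data (Thomas et al., 2015; 2019; Angelopoulos et al., 2025). TailSafe adds prior identification, forecast-based selection, and a second-moment paired audit. The last stage of TollGate is a simplified form of that forecast and audit. The comparison class here consists of all procedures satisfying the complete-decision guarantee.

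**The cost of data splitting.** Cox (1975) and Fithian et al. (2014) analyze the efficiency lost by splitting. Cho et al. (2025) avoid splitting through algorithmic stability and report better detection at low signal-to-noise ratios. Bastani et al. (2026) compare finding an improving policy with deciding that one exists, and obtain a gap for a restricted class of algorithms. These works do not determine the cost of requiring a separately verifiable output.

**Distinguishers, boosting, and estimation without learning.** The hybrid argument turns a distinguisher into a predictor (Yao, 1982). Vadhan (2017) and Kothari & Livni (2018) use it to turn refutation into learning; the latter reduction has cubic sample cost. Marcussen et al. (2025) and Dwork & Tankala (2025) study distinguishers of product laws through multicalibration. Lemma 2 is a variance-sensitive hybrid argument in this tradition, and boosting by relabeling follows Kalai & Kanade (2009) and Feldman (2010). The zero-budget lower bound uses the observation of Kong & Valiant (2018) that explained variance can be estimated before a predictor can be learned. Its pooling design is that of Kautz & Singleton (1964).

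## 3 TOLLGATE: SETUP AND METHOD

TollGate builds a nonnegative score, rounds it to a correction, and audits the result. The audit is described first because it determines what the score must achieve.

### 3.1 Deployment setting and risk budgets

Let $\mathcal X$ be a finite input set with a known distribution $\mu$, so unlabeled data are free and only labels are counted. No bound depends on $|\mathcal X|$. Labeled observations are i.i.d. from the deployment law, which isolates auditing from prior identification. Write $\langle f,g\rangle=\mathbb E_\mu[fg]$, with norms $\|\cdot\|$ and $\|\cdot\|_1$ in $L^2(\mu)$ and $L^1(\mu)$. Throughout, $n$ is sufficiently large.

Labels are binary and encoded so that the baseline predicts $0$. Put $\eta(x)=\Pr(Y=1\mid X=x)$ and $\theta=2\eta-1$, and call the joint law $P_\theta$. A *correction* $g:\mathcal X\to\{0,1\}$ marks the predictions to be reversed; $g=0$ preserves the baseline. Its paired change, gain, and change frequency are

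$$Z=g(X)(2Y-1),\qquad D_\theta(g)=\mathbb EZ=\langle g,\theta\rangle,\qquad p(g)=\mathbb EZ^2=\|g\|_1. \tag{1}$$

A randomized learner $\mathsf A$ using $n$ labels is *$(\beta,\delta)$-safe* if

$$\Pr\nolimits_\theta\big(D_\theta(\mathsf A)<-\beta\big)\le\delta\qquad\text{for every }\theta. \tag{2}$$

It *attains* $\gamma$ at $\theta$ if $\Pr_\theta(D_\theta(\mathsf A)\ge\gamma)\ge3/4$.

An *audited learner with $N$ labels and level $\alpha$* selects a correction $g$ using at most $N$ labels. It then applies a test to at most $N$ independent labels, and returns $g$ if the test passes and $0$ otherwise. Conditional on the selection stage, the test must pass with probability at most $\alpha$ whenever $D_\theta(g)<-\beta$. The test is otherwise arbitrary and may depend on the selection data.

Two label counts appear throughout:

$$N_0=\min\big\{n^{3/4}\gamma^{-1/2},\ n^{9/10}\gamma^{-2/5},\ n^2\big\},\qquad N_{\rm bud}=n^{3/4}\beta^{1/2}\gamma^{-1}. \tag{3}$$

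### 3.2 Scores and paired auditing

The *value* of a score $G:\mathcal X\to[0,1]$ is

$$\Phi(G)=\langle G,\theta\rangle-\tfrac12\|G\|^2. \tag{4}$$

The first term rewards gain, and the second accounts for audit variance. The value is used only in the analysis.

**Lemma 1 (Auditing a score).** *Fix $0<\Xi\le B\le1$ and a score $0\le G\le B$. One can select a level set of $G$ and audit it at level $\alpha$, with zero budget, using $O(\Xi^{-1}\log^2(4/(\Xi\alpha)))$ labels. If $\Phi(G)\ge\Xi$, a correction of gain at least $\Xi/(8B)$ is released with probability at least $0.9$.*

An audit with roughly $nk$ labels therefore needs value of order $1/(nk)$. The range $B$ determines how much gain survives rounding (Appendix A).

### 3.3 Witnesses from a change in behavior

When the learner reacts to corrupted labels, its reaction can be expressed through a function of one observation. Write $Ph$ for the mean of $h$ under $P$.

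**Lemma 2 (Witness extraction).** *Let $\phi$ be a randomized test on $n$ observations, let $P,P'$ be laws on a finite set, and let $\zeta\le1/n$. A procedure using $O(n\log^2(1/\zeta))$ draws from each law returns either `close` or a function $h$ with values in $[-1,1]$. With probability at least $1-\zeta$, it returns `close` only if $P^n\phi-P'^n\phi\le1/8$, and any returned $h$ satisfies*

$$Ph-P'h\ge\frac1{100n},\qquad Ph^2+P'h^2\le\frac4n. \tag{5}$$

Appendix B gives the proof. For a witness on $\mathcal X\times\{0,1\}$, write $h_y=h(\cdot,y)$.

### 3.4 Toll-based selection and execution

Assume $0\le\beta\le\gamma/100$ and $\gamma<n^{-1/2}$; larger gains are audited directly. Set $\rho=10^{-4}n^{-1/2}$, $k_0=\lceil N_0/n\rceil$, and

$$(\kappa,\pi_0,B)=\begin{cases}(0,\ \gamma/25,\ 7k_0\rho),& \gamma\ge n^{-3/2},\\ (k_0/n,\ k_0^{-3}/25,\ 1),& n^{-11/4}\le\gamma<n^{-3/2},\\ (1,\ \rho\gamma/2,\ 1),&\gamma<n^{-11/4}.\end{cases} \tag{6}$$

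Let $\pi=\max\{4\beta,\pi_0\}$ and $k=k_0+\lceil\sqrt\pi/(\gamma n^{1/4})\rceil$. If $\pi<\rho\gamma$, set $k=k_0$ instead and skip Stage 1 below.

The current score defines the *toll* $b=\rho+2G$. A correction $g$ is *expensive* if $\langle b,g\rangle>\pi$ and *cheap* otherwise. Cheap corrections change few predictions and overlap little with those already collected.

Two relabelings are used. *Attenuation* by $u:\mathcal X\to[0,1]$ replaces a label by a fair coin with probability $1-u(x)$, by $0$ with probability $\kappa u(x)$, and otherwise keeps it. *Charging* then replaces the label by $0$ with probability $b(x)$. Both preserve $\mu$, and they produce

$$\theta^u=u\big((1-\kappa)\theta-\kappa\big),\qquad \theta^{u,b}=(1-b)\theta^u-b. \tag{7}$$

**Algorithm 1: TollGate for one deployment decision.** Start from $G=0$, and update $b$ whenever $G$ changes. Every step uses fresh labels. Let $\zeta=(\gamma/n)^2$. A *batch* consists of $\lceil100\log(4/\zeta)\rceil$ independent runs of $\mathsf A$.

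1. **Collect.** Repeat $k$ times:
   - Draw a batch under $\theta$. If more than half of its outputs are expensive, go to Stage 2.
   - Otherwise let $\bar g$ be the average cheap output. Add $\lambda_1(1-b)\bar g$ to $G$, where $\lambda_1=\rho\gamma/(25\pi)$.

   If all rounds finish, return $G$.

2. **Attenuate.** Fix the test $\phi$ that accepts when the output of $\mathsf A$ is expensive for the present toll. If $\kappa=0$, set $u=1$ and go to Stage 3. Otherwise start from the function $H=0$ and repeat $T=\lceil2\cdot10^6k_0\log n\rceil$ times:
   - Set $u=1/(1+\kappa e^H)$ and apply Lemma 2 to $(P_\theta,P_{\theta^u})$.
   - On `close`, go to Stage 3 with this $u$. Otherwise add $10^{-3}(h_1-h_0)/2$ to $H$.

   If all rounds finish, return $2\cdot10^{-6}\,T^{-1}\log(1+\kappa e^H)$.

3. **Charge.** Repeat $k_0$ times:
   - If $\|G\|>\rho$, return $G/2$.
   - Apply Lemma 2 to $(P_{\theta^u},P_{\theta^{u,b}})$. If it gives a witness, return $ub\max\{-h_0,0\}$.
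   - Otherwise draw a batch under $\theta^{u,b}$ and take an expensive output $g$, returning $0$ if there is none. Add $\lambda_3(1-b)ug$ to $G$, where $\lambda_3=\max\{\rho,\kappa\}/2$.

   If all rounds finish, return $G$.

The returned score is passed to Lemma 1 with $\Xi=10^{-12}/(nk)$.

## 4 GAIN-DEPENDENT GUARANTEES

The upper bound must handle every safe learner, and the lower bound must handle every audit. The two are stated separately and then combined.

### 4.1 Simulation of an arbitrary safe learner

**Theorem 1 (Simulation).** *There is a universal $c_0>0$ with the following property. Let $\mathsf A$ be $(\beta,\delta)$-safe with $n$ labels, where $0\le\beta\le\gamma/100$, $0<\gamma\le1$, and $\delta\le(\gamma/n)^2$. TollGate is an audited learner of level $\alpha$ with*

$$O\Big((n+N_0+N_{\rm bud})\log^3\frac n{\gamma\alpha}\Big)$$

*labels, and it attains $c_0\gamma$ at every $\theta$ where $\mathsf A$ attains $\gamma$. The term $N_{\rm bud}$ can be omitted if $\gamma<n^{-11/4}$ and $\beta\le10^{-5}\gamma/\sqrt n$.*

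The exponents come from a balance between two stages. A collecting round adds value of order $\rho\gamma^2/\pi$. A charging round adds value of order $\max\{\rho,\kappa\}\pi$, provided the toll exceeds the budget. With about $k$ attenuation rounds one can afford $\kappa=k/n$. The audit needs $k$ rounds to add up to $1/(nk)$, and optimizing $\pi$ gives Eq 3 (Appendix C).

### 4.2 Separation from every audit

Fix $0<\epsilon\le1/20$. A *separation at $(\beta,\gamma,N)$* consists of an input distribution, a $(\beta,\delta)$-safe learner with $n$ labels, and a prior on $\theta$, with two properties:

- The learner attains $\gamma$ on a set of prior probability at least $0.9$.
- For every budget $\beta'\ge0$, every audited learner with $N$ labels and level $\alpha$ has gain above $20\epsilon\beta'$ with prior-averaged probability at most $\alpha+0.2$.

**Theorem 2 (Separation).** *Let $\delta\le1/4$, $L=\log(8/\delta)$, and $N\ge n$.*

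*(a) There is $c_\epsilon>0$ such that a separation at $(\beta,\gamma,N)$ exists whenever*

$$0<\beta\le\gamma\le \min\{1,\ c_\epsilon\beta\sqrt{n/L}\},\qquad N\le c_\epsilon N_{\rm bud}/L^{1/4}. \tag{8}$$

*(b) Suppose $\delta\ge n^{-a}$ for a fixed $a$, $n$ is large in terms of $a$ and $\epsilon$, and $N\le n^2/\log^7n$. A separation at $(0,\gamma,N)$ exists with*

$$\gamma=\min\big\{n^{3/2}N^{-2},\ n^{9/4}N^{-5/2}\big\}\big/\log^7n. \tag{9}$$

Part (a) uses the memorization rule from the introduction. It places no lower limit on $\gamma$. Fixing $n$ and $\delta$, taking $\beta=\gamma/100$, and letting $\gamma\to0$ makes the cost of auditing unbounded.

In part (b), the learner has no budget to spend and must first earn one. It certifies that the average of $\theta^2$ is large without locating the inputs where $\theta$ is positive. Memorization then gives a small guaranteed gain, which serves as the budget in part (a). This composition produces the exponent $9/10$ (Appendix D).

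### 4.3 The price of an audit

Fix $a\ge3$ and set $\delta=\alpha=n^{-2a-2}$. Let $N^\star(n,\gamma,\beta)$ be the least $N\ge n$ with the following property. For every input distribution and every $(\beta,\delta)$-safe learner with $n$ labels, some audited learner with $N$ labels attains $c_0\gamma$ wherever the safe learner attains $\gamma$.

**Theorem 3 (Price of an audit).** *Let $n^{-a}\le\gamma\le1$ and $0\le\beta\le\gamma/100$. If $\gamma\ge n^{-3}$ or $\beta\ge\gamma n^{-1/2}\log n$, then, up to powers of $\log n$,*

$$N^\star(n,\gamma,\beta)=\widetilde\Theta(n+N_0+N_{\rm bud}). \tag{10}$$

*If $\gamma<n^{-3}$ and $\beta\le10^{-5}\gamma n^{-1/2}$, then $N^\star=\widetilde\Theta(n^2)$.*

Table 1: Worst-case labels needed by an audited learner, up to logarithms.

| Gain of the safe learner | $\beta=0$ | $\beta=\gamma/100$ |
|---|---|---|
| $\gamma\ge n^{-1/2}$ | $n$ | $n$ |
| $n^{-3/2}\le\gamma\le n^{-1/2}$ | $n^{3/4}\gamma^{-1/2}$ | $n^{3/4}\gamma^{-1/2}$ |
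| $n^{-11/4}\le\gamma\le n^{-3/2}$ | $n^{9/10}\gamma^{-2/5}$ | $n^{3/4}\gamma^{-1/2}$ |
| $\gamma\le n^{-11/4}$ | $n^2$ | $n^{3/4}\gamma^{-1/2}$ |

### 4.4 Several classes and group budgets

With $C$ classes, a correction is any classifier, and its gain is its accuracy minus that of the baseline.

**Corollary 1 (Several classes).** *For fixed $C$, $\gamma\ge n^{-3/2}$, and $\beta\le\gamma/100$, the price is $\widetilde\Theta(n+n^{3/4}\gamma^{-1/2})$. The constants, including $c_0$, depend on $C$.*

As in TailSafe, a group budget limits the loss of accuracy conditional on a set of classes. Safety and audit validity then concern the violation of any budget.

**Corollary 2 (A large gain blocked by a small margin).** *There is a three-class problem with two groups, zero overall and group budgets, and a prior on label laws for which the following holds. A safe learner with $n$ labels attains overall gain $1/2$ with prior probability at least $0.9$. Every audited learner with at most $n^{5/4}/\log^5n$ labels has positive overall gain with prior-averaged probability at most $\alpha+0.2$.*

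The small gains in Table 1 matter here as group margins, which decide whether a much larger improvement may be deployed. Appendix E proves Theorem 3 and both corollaries.

## 5 CONCLUSION

Independent auditing is a stronger requirement than the risk guarantee it is used to obtain. For gains above $n^{-1/2}$, the difference costs only logarithmic factors. For smaller gains, the worst-case cost follows Eq 10. A simple paired audit attains this cost when preceded by a suitable selector, and no other test improves its order beyond logarithms.

## AI USE STATEMENT

An AI system produced the results and the text. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

The paper contains no experiments. Algorithm 1 defines the method, and Appendices A–E contain all proofs.

# APPENDIX

- **Appendix A:** Rounding and Paired Auditing.
- **Appendix B:** Witness Extraction.
- **Appendix C:** Analysis of TollGate.
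- **Appendix D:** Separating Instances.
- **Appendix E:** The Price, Several Classes, and Groups.
- **Appendix F:** Limitations.

## A ROUNDING AND PAIRED AUDITING

### A.1 Selection from a list

Suppose a list of $I$ corrections contains $g^\circ$ with $D_\theta(g^\circ)>0$ and $D_\theta(g^\circ)^2\ge\chi\,p(g^\circ)$. Set

$$t=\log(30I/\alpha),\qquad N'=\lceil512t/\chi\rceil,\qquad \operatorname{rad}(g)=\sqrt{\frac{2p(g)t}{N'}}+\frac{4t}{3N'}.$$

Let $\widehat D(g)$ be the mean paired change on $N'$ labels. By Bernstein's inequality, each one-sided deviation beyond $\operatorname{rad}(g)$ has probability at most $e^{-t}$. Since $D_\theta\le p$, we have $D_\theta(g^\circ)\ge\chi$, and hence $\operatorname{rad}(g^\circ)\le D_\theta(g^\circ)/8$.

Select $g^\star$ maximizing $\widehat D-3\operatorname{rad}$. Except with probability $2Ie^{-t}$,

$$D_\theta(g^\star)-2\operatorname{rad}(g^\star)\ \ge\ \widehat D(g^\star)-3\operatorname{rad}(g^\star)\ \ge\ D_\theta(g^\circ)-4\operatorname{rad}(g^\circ)\ \ge\ D_\theta(g^\circ)/2.$$

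Release $g^\star$ if its mean paired change on $N'$ new labels is at least $\operatorname{rad}(g^\star)$. A correction with negative gain passes with probability at most $e^{-t}\le\alpha$. When the display holds, $g^\star$ fails with probability at most $e^{-t}$. A gain of at least $D_\theta(g^\circ)/2$ is therefore released with probability at least $0.9$.

### A.2 Proof of Lemma 1

Put $\Delta=\Xi/4$ and $g_i=\mathbf 1\{G\ge i\Delta\}$ for $1\le i\le I=\lfloor B/\Delta\rfloor$. The rounded score $G'=\Delta\sum_ig_i$ satisfies $0\le G-G'\le\Delta$, so $\Phi(G')\ge3\Xi/4$. Also $G'^2=\Delta^2\sum_i(2i-1)g_i\ge\Delta^2\sum_i ig_i$. Thus

$$\sum_{i=1}^I\Delta\Big[D_\theta(g_i)-\frac{i\Delta}2p(g_i)\Big]\ge\frac{3\Xi}4.$$

Indices with $D_\theta(g_i)<\Xi/(4B)$ contribute at most $\Xi/4$ in total. Let $\chi=\Xi/(2+2\log(4/\Xi))$. An index with $D_\theta(g_i)\le\sqrt{\chi p(g_i)}$ contributes at most $\chi/(2i)$, by maximizing over $p(g_i)$. Such indices also contribute at most $\Xi/4$ in total.

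Some index is therefore of neither kind. Appendix A.1 applies to the list $(g_i)$ with that index as $g^\circ$. □

## B WITNESS EXTRACTION

### B.1 Smoothing the test

For a function $f$ of finite multisets, put $\nabla_zf(\omega)=f(\omega+z)-f(\omega)$. The Fock space identity (Last & Penrose, 2011, Theorem 1.1) states that, for a Poisson process $\omega$ with intensity $\nu$ and square-integrable $f(\omega)$,

$$\mathbb Ef(\omega)^2=\sum_{i\ge0}\frac1{i!}\big\|\mathbb E\nabla^if(\omega)\big\|^2_{L^2(\nu^i)}. \tag{B.1}$$

Extend $\phi$ to multisets as its acceptance probability on a random ordered subsample of size $n$, with value $0$ if there are fewer than $n$ points. Let $\bar\phi(\omega)$ be the expectation of $\phi$ after each point is deleted independently with probability $1/2$.

Then $\mathbb E_\nu\nabla^i\bar\phi=2^{-i}\mathbb E_{\nu/2}\nabla^i\phi$. Apply Eq B.1 to each $\nabla_z\bar\phi$, and then to $\phi$. For every intensity $\nu$ this gives

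$$\mathbb E\sum_z\nu(z)\big(\nabla_z\bar\phi\big)^2=\sum_{i\ge1}\frac{i2^{-i}}{i!}\big\|\mathbb E_{\nu/2}\nabla^i\phi\big\|^2_{L^2((\nu/2)^i)}\le\tfrac12\operatorname{Var}_{\nu/2}\phi\le\tfrac18. \tag{B.2}$$

### B.2 Proof of Lemma 2

Draw independent Poisson processes $\omega,\omega'$ with intensities $4nP,4nP'$, and give each point an independent uniform mark in $[0,1]$. Let $\omega_s$ contain the points of $\omega$ with mark at most $s$ and the points of $\omega'$ with mark above $s$. Define

$$f(z)=\int_0^1\nabla_z\bar\phi(\omega_s)\,ds\in[-1,1].$$

**Second moment.** The intensity of $\omega_s$ dominates $4nsP$. Eq B.2 therefore gives

$$\mathbb E\,P\big[(\nabla\bar\phi(\omega_s))^2\big]\le\min\{1,1/(32ns)\}.$$

Minkowski's inequality yields $\mathbb E\,Pf^2\le1/(8n)$. The same bound holds for $P'$ by symmetry.

**Separation.** Summing the jumps of $\bar\phi(\omega_s)$ gives

$$\bar\phi(\omega)-\bar\phi(\omega')=\sum_{(z,s)\in\omega}\nabla_z\bar\phi(\omega_{s-})-\sum_{(z,s)\in\omega'}\nabla_z\bar\phi(\omega_s).$$

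Conditional on $\omega'$, the first sum integrates a predictable function against a Poisson process, with compensator $4nPf$. Their difference has mean zero and second moment at most $4n\int_0^1\min\{1,1/(32ns)\}\,ds\le\log n$. Conditioning on $\omega$ and reversing time gives the same conclusion for the second sum and $4nP'f$.

Consequently, $4n(Pf-P'f)$ has second moment $O(\log n)$ and mean

$$\Pr(\operatorname{Poisson}(2n)\ge n)\,(P^n\phi-P'^n\phi).$$

If the acceptance gap exceeds $1/8$, this mean is at least $1/9$. Let $h$ average $O(\log n)$ independent copies of $f$. By the inequalities of Chebyshev and Markov, with probability at least $1/2$,

$$Ph-P'h\ge1/(40n),\qquad V:=Ph^2+P'h^2\le1/n. \tag{B.3}$$

**Validation.** Generate $O(\log(1/\zeta))$ independent candidates $h$. If the gap exceeds $1/8$, one satisfies Eq B.3 except with probability $\zeta/3$.

Use $O(n\log(1/\zeta))$ new draws to estimate $V$ and $Ph-P'h$ for every candidate. By Bernstein's inequality, all errors are at most $10^{-3}(V+1/n)$ except with probability $\zeta/3$. Return a candidate with estimated $V$ at most $2/n$ and estimated difference at least $1/(50n)$. Return `close` if there is none.

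A candidate satisfying Eq B.3 passes this check, and every passing candidate satisfies Eq 5. Capping the total number of Poisson points at $O(n\log^2(1/\zeta))$ adds failure probability at most $\zeta/3$. □

## C ANALYSIS OF TOLLGATE

This appendix proves Theorem 1. The audit has level $\alpha$ by Appendix A, whatever happens during selection. Fix $\theta$ at which $\mathsf A$ attains $\gamma$.

If $\gamma\ge n^{-1/2}$, run $\mathsf A$ twice. With probability at least $15/16$, one output has gain at least $\gamma$, and Appendix A.1 applies with $\chi=1/n$. Assume from now on that $\gamma<n^{-1/2}$.

### C.1 Parameters and the common event

The parameters satisfy

$$4\beta\le\pi\le\gamma/25,\qquad nk=O(N_0+N_{\rm bud}),\qquad nk\gamma B\le4. \tag{C.1}$$

These bounds are checked separately in the three ranges of Eq 6.

- In the first range, $\pi=\gamma/25$, $k\le2k_0$, and $1\le k_0^2\gamma\sqrt n\le4$. All three bounds follow.
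- In the second, $k_0\ge(\gamma^4n)^{-1/10}$. Hence $k_0^{-3}\le\gamma(\gamma^2n^3)^{1/10}\le\gamma$ and $\sqrt{\pi_0}/(\gamma n^{1/4})\le k_0$, which give the first two bounds.
- In the third, either $\pi=4\beta$, or $\pi<\rho\gamma$ and $k=n$. Both cases give the first two bounds. The latter case holds when $\beta\le10^{-5}\gamma/\sqrt n$.

In the last two ranges, $k\le4(\gamma^2n)^{-1/4}$, so $nk\gamma\le4n^{3/4}\gamma^{1/2}\le4$.

Whenever they are used, $\lambda_1,\lambda_3\le1/2$. The toll is therefore nondecreasing and stays at most $1$. In the first range $\lambda_1=\rho$ and $\lambda_3=\rho/2$, so $b\le B\le1$. Every score returned by Stage 1 or Stage 3 thus lies in $[0,B]$.

Consider the event on which all of the following hold:

1. Every call to Lemma 2 succeeds.
2. Every output in a batch meets the budget under the law on which it was run.
3. In each Stage 1 batch, the frequencies of expensive outputs and of outputs with gain at least $\gamma$ are within $1/12$ of their probabilities.
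4. A Stage 3 batch contains an expensive output whenever such outputs have probability at least $1/6$.

Conditional on the past, each call or batch check fails with probability at most $\zeta$, and each run violates its budget with probability at most $\delta\le\zeta$. There are $O(n\gamma^{-1/2}\log(n/\gamma))$ calls and runs. The event therefore has probability at least $0.9$. The next three subsections show that, on this event, every returned score has value at least $\Xi$.

### C.2 Collecting cheap corrections

In a completed round, at least half of the outputs are cheap and at least two thirds have gain at least $\gamma$. At least one third of the cheap outputs therefore have that gain, so $\langle\bar g,\theta\rangle\ge\gamma/3-\beta$.

Cheapness gives $\langle b,\bar g\rangle\le\pi$, $\langle G,\bar g\rangle\le\pi/2$, and $\|\bar g\|_1\le\pi/\rho$. By Eq C.1, the value increases by at least

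$$\lambda_1\Big[\frac\gamma3-\beta-\pi-\frac\pi2-\frac{\lambda_1\pi}{2\rho}\Big]\ge\frac{\lambda_1\gamma}5.$$

After $k$ rounds it is at least $k\rho\gamma^2/(125\pi)\ge\Xi$, because $k^2\ge\pi/(\gamma^2\sqrt n)$.

If Stage 2 is reached instead, then $\Phi(G)\ge0$ and $\phi$ accepts under $\theta$ with probability at least $5/12$. This also holds when Stage 1 is skipped. In that case, a correction of gain at least $\gamma$ pays a toll of at least $\rho\gamma>\pi$.

### C.3 Attenuating the labels

At each input, define functions of the scalar $H$ by

$$S=\log(1+\kappa e^H),\qquad \psi=\theta S+\kappa(1+\theta)(H-S).$$

Differentiation gives $S'=1-u$, $\psi'=\theta-\theta^u$, and $|\psi''|\le1-u$. Moreover $\psi(0)\ge-\kappa$. Since $H-S\le\log(1/\kappa)\le\log n$, we also have $\psi\le\theta S+2\kappa\log n$.

Suppose a witness is returned, and put $w=(h_1-h_0)/2$. Under $\theta^u$, each label has conditional probability at least $(1-u)/2$. Eq 5 therefore gives

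$$\langle w,\theta-\theta^u\rangle\ge\frac1{100n},\qquad\langle1-u,w^2\rangle\le\frac4n.$$

During the update $H\mapsto H+10^{-3}w$, the factor $1-u$ at most doubles. By Taylor's theorem, $\mathbb E_\mu\psi$ increases by at least $10^{-5}/n-4\cdot10^{-6}/n$. The norm $\|S\|$ increases by at most $4\cdot10^{-3}/\sqrt n$, from an initial value of at most $\kappa$.

If all $T$ rounds finish, then $0\le S\le T$ and $\|S\|\le T/\sqrt n$. Using $\kappa=k_0/n$,

$$\langle S,\theta\rangle\ge6\cdot10^{-6}\,T/n-3\kappa\log n\ge4\cdot10^{-6}\,T/n.$$

The returned score lies in $[0,1]$ and has value at least $(8-2)10^{-12}/n\ge\Xi$.

Otherwise Stage 3 is reached, and $\phi$ accepts under $\theta^u$ with probability at least $5/12-1/8$.

### C.4 Charging the toll

**Accumulation.** Suppose Lemma 2 returns `close`. Then $\phi$ accepts under $\theta^{u,b}$ with probability at least $5/12-1/4=1/6$. Tolls never decrease, so the batch contains an expensive $g$. Put $v=(1-b)ug$. By Eq 7, safety under $\theta^{u,b}$ reads

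$$(1-\kappa)\langle v,\theta\rangle\ge\kappa\|v\|_1+\langle b,g\rangle-\beta. \tag{C.2}$$

The right side is positive, so this case is impossible when $\kappa=1$. When $\kappa<1$, the right side is also a lower bound on $\langle v,\theta\rangle$.

Use $v\le g$ and $\frac{\lambda_3}2\|v\|^2\le\kappa\|v\|_1+\frac\rho2\|g\|_1$. The value increases by at least

$$\lambda_3\big[\langle b-G-\rho/2,\,g\rangle-\beta\big]=\lambda_3\big[\tfrac12\langle b,g\rangle-\beta\big]\ge\lambda_3\pi/4.$$

In particular, $\Phi(G)$ stays nonnegative. After $k_0$ rounds it is at least $k_0\rho\gamma/200$ in the first range and at least $1/(200nk_0)$ in the second. Both exceed $\Xi$.

**A large score.** If $\|G\|>\rho$, then $\Phi(G/2)=\Phi(G)/2+\|G\|^2/8\ge\rho^2/8\ge\Xi$.

**A witness.** In this case $\|b\|\le3\rho$. With $\eta^u=(1+\theta^u)/2$, Eq 5 gives $\langle b\eta^u,h_1-h_0\rangle\ge0.01/n$. By Cauchy–Schwarz, both $\langle b\eta^u,|h_1|\rangle$ and $\langle b(1-\eta^u),|h_0|\rangle$ are at most $2\|b\|/\sqrt n\le0.0006/n$. Hence $U=b\max\{-h_0,0\}$ satisfies

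$$\langle U,\eta^u\rangle\ge0.0094/n,\qquad\langle U,1-\eta^u\rangle\le0.0006/n.$$

Since $u\theta\ge\theta^u$ and $0\le U\le1$,

$$\Phi(uU)\ge\langle U,\theta^u\rangle-\tfrac12\|U\|_1=\tfrac12\langle U,\eta^u\rangle-\tfrac32\langle U,1-\eta^u\rangle\ge\frac1{300n}\ge\Xi.$$

### C.5 Proof of Theorem 1

On the common event, Lemma 1 releases a gain of at least $\Xi/(8B)$ with probability at least $0.9$. By Eq C.1, this gain is at least $c_0\gamma$ with $c_0=10^{-14}$. The overall success probability is at least $0.81$.

With $\ell=\log(n/(\gamma\alpha))$, the three stages use $O(nk\ell)$, $O(nk_0\ell^3)$, and $O(nk_0\ell^2)$ labels. Lemma 1 uses $O(nk\ell^2)$. Eq C.1 gives the stated count. □

## D SEPARATING INSTANCES

### D.1 An obstruction to every audit

**Lemma 3.** *Consider a prior supported on $\{\theta\le\epsilon\}$. Suppose that every correction $g$ selected from $N$ labels satisfies*

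$$\Pr\big(D_\theta(g)>\epsilon\sqrt{p(g)/N}\big)\le0.1. \tag{D.1}$$

*Then every audited learner with $N$ labels, budget $\beta'$, and level $\alpha$ has gain above $20\epsilon\beta'$ with probability at most $\alpha+0.2$.*

*Proof.* Condition on $\theta$ and on the selection stage. Abbreviate $D=D_\theta(g)$ and $p=p(g)$, and suppose $20\epsilon\beta'<D\le\epsilon\sqrt{p/N}$. Since also $D\le\epsilon p$, both $p$ and $\sqrt{p/N}$ exceed $20\beta'$.

Let $s=\min\{1/2,\,1/(10\sqrt{Np})\}$ and $\eta'=(1-sg)\eta$. Then $D_{\theta'}(g)=(1-s)D-sp$. This is at most $-p/4$ when $s=1/2$, and at most $-\sqrt{p/N}/20$ otherwise. In both cases $g$ violates the budget under $\theta'$.

The two laws have the same support, and

$$\chi^2(P_{\theta'}\,\|\,P_\theta)=s^2\,\mathbb E_\mu\frac{g\eta}{1-\eta}\le2s^2p\le\frac1{50N}.$$

By Pinsker's inequality, their $N$-fold products are within total variation $0.1$. The audit therefore passes under $\theta$ with probability at most $\alpha+0.1$. Eq D.1 covers the remaining case. □

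### D.2 Memorization

The input space consists of three *blocks*, each of mass $1/3$ and each with equally likely points. An overline denotes an average over the block under discussion. Put $j=\lfloor n/100\rfloor$ and $\xi=\sqrt{2L/j}$.

To *memorize* a block, draw $\lfloor n/4\rfloor$ fresh observations and take the first $j$ distinct points of the block that appear. Reverse the prediction at those whose first observed label is $1$. Abstain if fewer than $j$ appear.

**Lemma 4.** *On a block with $M\ge n$ points, memorization abstains with probability $e^{-\Omega(n)}$. For every $\theta$, except with probability $\delta/8$, it either abstains or has gain at least*

$$\frac j{3M}\Big(\tfrac12\overline{\theta+\theta^2}-\xi\Big).$$

*Proof.* Until $j$ points have appeared, each draw supplies a new one with probability at least $0.3$. A Chernoff bound gives the first claim.

Conditional on not abstaining, the points $x_1,\dots,x_j$ form a uniform sample without replacement, and their first labels $y_i$ are conditionally independent. The gain is $(3M)^{-1}\sum_i\theta(x_i)y_i$. Each summand lies in $[-1,1]$ and has mean $\overline{\theta\eta}=\frac12\overline{\theta+\theta^2}$.

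By Maclaurin's inequality, the moment generating function of the sum is at most its counterpart with replacement. Hoeffding's bound $e^{-j\xi^2/2}=\delta/8$ therefore applies. □

### D.3 Spending a budget

Let $\beta_0$ be an allowance such that Eq 8 holds with $\beta_0$ in place of $\beta$. The *free block* has $F=\lceil j\xi/\beta_0\rceil$ points. Under the prior, its values $\theta(x)=\pm t$ have independent fair signs, where $t^2=12F\gamma/j$.

Since $j\xi/\beta_0\le F\le2j\xi/\beta_0$, a sufficiently small $c_\epsilon$ in Eq 8 ensures

$$12\xi\le t^2\le\epsilon^2,\qquad F\ge500N^2t^4/\epsilon^2. \tag{D.2}$$

In particular $F\ge n$ and $1\le Nt^2\le F$.

**The learner.** Estimate $\overline\theta$ by averaging $3(2Y-1)\mathbf 1\{X\text{ is in the block}\}$ over $\lfloor n/4\rfloor$ observations. Memorize the block if the estimate is at least $-\xi$, and leave it unchanged otherwise.

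If $\overline\theta<-2\xi$, Hoeffding's inequality shows that the check passes with probability at most $\delta/8$. If $\overline\theta\ge-2\xi$, Lemma 4 bounds the loss by $2j\xi/(3F)\le\beta_0$. For every $\theta$, this step therefore loses more than $\beta_0$ with probability at most $\delta/8$.

With prior probability at least $0.99$, Chebyshev's inequality gives $\overline\theta\ge-10t/\sqrt F\ge-\xi/40$. The estimate has variance at most $13/n$, and $\xi^2\ge400/n$. For such $\theta$, the check passes with probability at least $0.96$, and the bound in Lemma 4 is at least

$$\frac j{3F}\Big(\frac{t^2}2-2\xi\Big)\ge\frac{jt^2}{12F}=\gamma.$$

**The selector's information.** Let $\Sigma_x$ be the sum of $2Y-1$ over those of the $N$ selection observations that fall at $x$. The posterior mean of $\theta(x)$ is $m(x)=t\tanh(\Sigma_x\operatorname{artanh}t)$, so $|m(x)|\le2t^2|\Sigma_x|$. Also $\mathbb E\Sigma_x^2\le N/F+N^2t^2/F^2\le2N/F$.

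The signs remain independent under the posterior. The contributions of this block therefore satisfy

$$\mathbb E\|m_+\|^2\le\frac{8Nt^4}F,\qquad\operatorname{Var}(D_\theta(g)\mid\text{data})\le\frac{t^2}Fp(g)\le\frac{Nt^4}Fp(g). \tag{D.3}$$

### D.4 Earning a budget

Assume the hypotheses of Theorem 2(b). Choose a prime $r\in[100N,200N]$ and set

$$\tau=\max\{n^{-1/2},N/n^2\}\log^6n,\qquad d=\lceil2\log_2n\rceil,\qquad\sigma=\lceil N\tau^2/\epsilon^2\rceil.$$

Then $\tau=o(1)$, $\xi=o(\tau)$, and $\sigma\le N$.

The *item block* is $\{1,\dots,d\}\times\mathbb F_r$. The *pool block* consists of the $M=r\sigma$ sets $\{(i,e+si):1\le i\le d\}$, where $e\in\mathbb F_r$ and $1\le s\le\sigma$. Each item belongs to a fraction $1/r$ of the pools, and distinct pools share at most one item. Moreover,

$$100N^2\tau^2/\epsilon^2\le M\le400N^2\tau^2/\epsilon^2. \tag{D.4}$$

Under the prior, each item is independently *defective* with probability $8\tau/d$. An item has $\eta=1/4$ if it is defective and $\eta=0$ otherwise. A pool has $\theta=-1$ if it contains a defective item and $\theta=\tau$ otherwise.

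**A certificate for memorization.** For an arbitrary label law and a pool $x$, put $J(x)=4\sum_{i\in x}\eta(i)\in[0,4d]$. With averages taken over pools, define

$$\Gamma=\overline{\theta-2\theta J-J^2}-10^{-4}\,\overline J.$$

Because $(\theta+J)^2\ge0$, every label law satisfies

$$\overline{\theta+\theta^2}\ge\Gamma+10^{-4}\,\overline J. \tag{D.5}$$

Under the prior, $J$ counts defective items. The expression $\theta-2\theta J-J^2$ equals $\tau$ when $J=0$ and $-(J-1)^2$ otherwise. Thus $\tau-\Gamma\ge10^{-4}\overline J\ge0$. Since $\mathbb EJ=8\tau$ and $\mathbb EJ(J-1)\le64\tau^2$,

$$\mathbb E(\tau-\Gamma)\le72\tau^2+8\cdot10^{-4}\tau\le\tau/400.$$

By Markov's inequality, $\Gamma\ge3\tau/4$ with prior probability at least $0.99$. On that event $\overline J=O(\tau)$.

**Estimating the certificate.** For an observation $z=(x,y)$, define two functions on pools.

- If $x$ is a pool, $\theta_z=3M(2y-1)\mathbf 1_{\{x\}}$. Otherwise $\theta_z=0$.
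- If $x$ is an item, $J_z$ is $12dr\,y$ times the indicator of the pools containing $x$. Otherwise $J_z=0$.

Their expectations are $\theta$ and $J$. Let $\widehat\theta,\widehat J,\widehat J'$ be their averages over three independent samples of size $n_1$. Then

$$\widehat\Gamma=\overline{\widehat\theta-2\widehat\theta\widehat J-\widehat J\widehat J'-10^{-4}\widehat J}$$

is unbiased for $\Gamma$.

For any $f$ with $|f|\le4d$, we have $|\overline{\theta_zf}|\le12d$ and $|\overline{J_zf}|\le48d^2$. Hence the linear terms, and the first-order parts of the two bilinear terms, have variance $O(d^4/n_1)$.

For independent $z,z'$, the variable $|\overline{\theta_zJ_{z'}}|$ is at most $36dr$ and has mean $\overline J$. The nonnegative variable $\overline{J_zJ_{z'}}$ is at most $144d^2r$ and has mean $\overline{J^2}\le4d\overline J$. Each second moment is at most the maximum times the mean, so

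$$\operatorname{Var}\widehat\Gamma=O\big(d^4/n_1+d^3N\overline J/n_1^2\big).$$

Form $R=\Theta(L)$ independent copies with $n_1=\lfloor n/(12R)\rfloor$. Since $d,R=O(\log n)$, each has variance $o(1)(\tau^2+\tau\overline J)$, uniformly over label laws. Accept if their median is at least $\tau/2$.

If $\overline{\theta+\theta^2}<\tau/4$, Eq D.5 gives $\tau/2-\Gamma\ge\tau/4+10^{-4}\overline J$. By Chebyshev's inequality, each copy reaches $\tau/2$ with probability $o(1)$. The median therefore does so with probability at most $\delta/8$. Likewise, a law in the support of the prior with $\Gamma\ge3\tau/4$ is rejected with probability at most $\delta/8$.

**The learner.** Memorize the pool block on acceptance, and abstain otherwise. By Lemma 4, for every label law and except with probability $\delta/4$, this learner either abstains or gains at least

$$\gamma_0:=\frac{j\tau}{48M}=\Theta_\epsilon\Big(\frac{\min\{n^{3/2}N^{-2},\,n^3N^{-3}\}}{\log^6n}\Big). \tag{D.6}$$

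**The selector's information.** Reveal to the selector the status of every item that was sampled or belongs to a sampled pool. The other items remain independent with their prior law. Call a pool *exposed* if more than $d/2$ of its items are revealed.

Fix a pool $x$. An observation other than $x$ reveals at most one of its items, and does so with probability at most $d/r$. Thus

$$\Pr(x\text{ is exposed})\le\frac NM+\binom N{\lceil d/2\rceil}\Big(\frac dr\Big)^{\lceil d/2\rceil}\le\frac NM+\Big(\frac{2e}{100}\Big)^{d/2}\le\frac NM+n^{-4}\le\frac{2N}M.$$

An unexposed pool contains a defective item with posterior probability at least $1-e^{-4\tau}\ge\tau$, so its posterior mean $m(x)$ is nonpositive. Exposed pools have $m\le\tau$, and items have $m<0$.

Changing the status of item $i$ changes the gain on pools by at most $2p_i$, where $p_i$ is the mass of the selected pools containing $i$. Here $p_i\le1/(3r)$ and $\sum_ip_i\le d\,p(g)$. The Efron–Stein inequality bounds the posterior variance by $(8\tau/d)\sum_i4p_i^2$. The contributions of the pool block therefore satisfy

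$$\mathbb E\|m_+\|^2\le\frac{2N\tau^2}M,\qquad\operatorname{Var}(D_\theta(g)\mid\text{data})\le\frac\tau Np(g). \tag{D.7}$$

### D.5 Proof of Theorem 2

Use independent priors for the free block and the pooling design. Set $\theta=-1$ on any unused block.

**Part (a).** Use only the free block, with $\beta_0=\beta$. Appendix D.3 shows that the learner is $(\beta,\delta)$-safe.

**Part (b).** If $\gamma\le\gamma_0$, use only the pooling design. By Eq D.6, this covers $N\le n^{3/2}$. Otherwise also use the free block with $\beta_0=\gamma_0$, acting on it only if the pool learner does not abstain. Eq 8 holds for large $n$ because

$$\gamma/\gamma_0=O(n^{1/4}),\qquad n^{3/4}\gamma_0^{1/2}/\gamma=\Omega(N\log^4n).$$

Except with probability $3\delta/8$, any loss on the free block is covered by the gain on the pools. The learner is thus $(0,\delta)$-safe, and its four steps use at most $n$ labels.

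**Attainment.** In either part, on a set of prior probability at least $0.98$, the learner gains at least $\gamma$ except with probability $0.04+3\delta/8+o(1)<1/4$.

**Obstruction.** Changing a prediction on an item or an unused block never helps, so those contributions can be discarded. Split the remaining gain into its posterior mean and a centered term. The posterior mean is at most $\sqrt{p(g)}\,\|m_+\|$. With the convention $0/0=0$, Eqs D.2–D.4 and D.7 give

$$\mathbb E\frac{D_\theta(g)_+^2}{p(g)}\le\frac{18Nt^4}F+\frac{4N\tau^2}M+\frac{2\tau}N\le\frac{\epsilon^2}{10N},$$

where terms for unused blocks are omitted. Markov's inequality gives Eq D.1, and Lemma 3 completes the proof. □

## E THE PRICE, SEVERAL CLASSES, AND GROUPS

### E.1 Proof of Theorem 3

Theorem 1 gives the upper bounds, since $\delta\le(\gamma/n)^2$.

For the lower bounds, take $\epsilon=c_0$, so that $20\epsilon\beta<c_0\gamma$. Suppose there is a separation with budget at most $\beta$, gain at least $\gamma$, and label count $N$. A simulation with $N$ labels would gain at least $c_0\gamma$ with prior-averaged probability at least $0.9\cdot3/4>\alpha+0.2$. Hence $N^\star>N$.

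Apply Theorem 2(b) with $N=\lfloor N_0/\log^7n\rfloor$, unless this is below $n$. The gain in Eq 9 is at least $\gamma$, so $N^\star=\widetilde\Omega(n+N_0)$.

If $\beta\ge\gamma n^{-1/2}\log n$, the first condition of Eq 8 holds for large $n$, and Theorem 2(a) gives $N^\star=\widetilde\Omega(N_{\rm bud})$. If $\beta$ is smaller and $\gamma\ge n^{-3}$, then $N_{\rm bud}\le\sqrt{n\log n/\gamma}\le N_0\sqrt{\log n}$, so this term is already covered. □

### E.2 Proof of Corollary 1

**Upper bound.** Encode the labels so that the baseline predicts $0$, and put $\theta_c=\eta_c-\eta_0$ for $1\le c<C$. Corrections and scores now have one coordinate for each such $c$. With $|G|=\sum_cG_c$, define

$$\Phi(G)=\sum_c\langle G_c,\theta_c\rangle-\tfrac12\big\||G|\big\|^2,\qquad \rho=\frac{10^{-4}}{C\sqrt n},\qquad b=\rho+2|G|.$$

A correction pays $\langle b,|g|\rangle$. Only the first range of Eq 6 is needed, so $\kappa=0$ and $u=1$. Charging maps $\theta_c$ to $(1-b)\theta_c-b$. The collection, accumulation, and large-score calculations therefore hold with $|g|$ and $|G|$ in the toll and norm terms.

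In the witness case, $\mathbb E_\mu[b\sum_{c\ge1}\eta_c(h_c-h_0)]\ge0.01/n$. The same Cauchy–Schwarz bounds show that $U=b\max\{-h_0,0\}$ satisfies $\langle U,1-\eta_0\rangle\ge0.0094/n$ and $\langle U,\eta_0\rangle\le0.0006/(Cn)$. Return $G_c=U/C^2$ for every $c$. Then

$$\Phi(G)\ge C^{-2}\big[\tfrac12\langle U,1-\eta_0\rangle-C\langle U,\eta_0\rangle\big]\ge\frac1{300C^2n}.$$

Every returned score thus has value at least $\Xi/C^2$. Since $\Phi(G)\le\sum_c(\langle G_c,\theta_c\rangle-\|G_c\|^2/2)$, some coordinate has value at least $\Xi/C^3$. Apply Appendix A to the level sets of all coordinates. The mass of changed predictions bounds the paired second moment, so the same radius is valid.

**Lower bound.** Use the binary instances, and let the safe learner read every label $c\ge2$ as $0$. This can only understate its gain, so it remains safe.

For an audited candidate, let $g$ indicate where it predicts $1$. Under laws supported on labels $\{0,1\}$, the candidate's gain is at most $D_\theta(g)$. The proof of Lemma 3 applies to $g$ and blocks the candidate. □

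### E.3 Proof of Corollary 2

Take the pooling design for $\lfloor n/3\rfloor$ labels and $N=\lfloor n^{5/4}/\log^5n\rfloor$. By Eq D.6, $\gamma_0=\Omega(\log^4n/n)$. Halve all masses and add an input $x_\star$ of mass $1/2$, whose label under the prior is always $2$. The baseline predicts $0$, and the groups are $\{0,1\}$ and $\{2\}$.

**The safe learner.** Run the pool learner on the observations away from $x_\star$, reading label $2$ as $0$ and abstaining if there are too few. If it does not abstain and label $0$ never appears at $x_\star$, also predict $2$ at $x_\star$.

Group $\{2\}$ cannot be harmed, because the baseline never predicts it. Except with probability $\delta/4$, a nonabstaining pool learner contributes at least $\gamma_0/2$ to the unnormalized gain of group $\{0,1\}$. The change at $x_\star$ costs that group $\Pr(X=x_\star,Y=0)$. If this exceeds $\gamma_0/2$, it goes unnoticed with probability at most $e^{-n\gamma_0/2}\le\delta/2$.

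Both group budgets, and hence the overall budget, hold with probability at least $1-\delta$. With prior probability at least $0.99$, the learner attains overall gain $1/2$.

**The audited learner.** Let $g$ indicate where the candidate predicts $1$ away from $x_\star$. Eq D.1 holds for $g$ in the original design. Outside its exceptional event, consider a candidate with positive overall gain.

If $D_\theta(g)>0$, the perturbation in Lemma 3 makes the candidate harm group $\{0,1\}$. Otherwise its gain for that group is nonpositive, and it must change the prediction at $x_\star$. Giving label $0$ an arbitrarily small probability at $x_\star$ then makes it harm the group. In either case the audit passes with probability at most $\alpha+0.1$. □

## F LIMITATIONS

**Sampling model.** The results count labels from the deployment law and treat the input distribution as known. They do not determine the price when unlabeled observations are also charged, or when a shifted class prior must be identified.

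**Parameter range.** The simulation requires high-confidence safety and a budget of at most $\gamma/100$. For $\gamma<n^{-3}$, Theorem 3 leaves a logarithmic window around $\beta=\gamma/\sqrt n$. The multiclass law is proved only for fixed $C$ and $\gamma\ge n^{-3/2}$. For several group budgets, only a lower bound is given.

**Worst-case scope.** The separating instances are constructed, and the bounds do not say that a particular benchmark incurs the full price. The constants, including the retained fraction $c_0$, are far from practical. No running-time guarantee is claimed.
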